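\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Posterior Sampling for Multi-Stage Learning from a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sequence of $k$ learning problems on one unknown population, where each problem is chosen after the earlier ones have been solved. For hypothesis classes of VC dimension $v$ and examples of $d$ bits, existing methods need a sample that grows polynomially in $k$ or in $d$. We give a posterior sampling algorithm that avoids both costs. It applies when (i) the problems are posed by an arbitrary analyst who knows only the learner's prior, or (ii) the population is arbitrary and the rule that generates the problems is known. In both cases, all $k$ problems are solved to excess risk $\alpha$ with $n_0(dn_0)^{o(1)}$ examples, where $n_0=(v+\log k)/\alpha^2$ is the rate for problems fixed in advance. The guarantee holds for every objective that can be estimated uniformly over the hypotheses, however many hypotheses there are. Without this property, $k$ examples can be necessary even if one new example solves any single stage. The analysis rests on an entropy inequality: information shared by logarithmically many training blocks is also present in unseen data. The results concern sample size, and the algorithm is not computationally efficient.
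\end{abstract}

\begin{IEEEkeywords}
Statistical Learning, Adaptive Data Analysis
\end{IEEEkeywords}

\section{Introduction}
Many learning procedures run in stages. In boosting, layer-wise training and iterative model selection, the hypothesis class and the loss of each stage depend on the hypotheses selected so far. If $k$ problems of VC dimension $v$ are fixed in advance, one sample of size $\mathcal{O}((v+\log k)/\alpha^2)$ solves all of them to excess risk $\alpha$. This guarantee is lost when the problems are chosen adaptively, since later problems then depend on the sample. Drawing new data for every stage restores it at $k$ times the cost.

The theory of adaptive data analysis \cite{dwork,bassily,cummings} asks how much of this cost is necessary. Its usual model lets the analyst who poses the problems know the population. In that model, even estimating $k$ means on $d$-bit examples takes $\Omega(\min\{\sqrt{k},\sqrt{d}\})$ examples \cite{hardtullman,steinke}. An analyst who is trying to learn the population has no such knowledge, and neither does a fixed multi-stage program. Elder \cite{elder1} asked whether the non-adaptive rate can be recovered once this advantage is removed (see also \cite{nissim}). He posed the question for means. We take it up for entire learning problems.

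We treat two cases: a) the population is drawn from a public prior and the analyst is arbitrary, and b) the population is arbitrary and the analyst's program is known. In both cases we show that
\[
n_0\exp\Big(\mathcal{O}\big(\sqrt{\log(dn_0)\log\log(dn_0)}\big)\Big)
\]
examples suffice, where $n_0=(v+\log k)/\alpha^2$. A single stage can already require $\Omega(v/\alpha^2)$ examples. So when $k$ and $d$ are polynomial in $v/\alpha$, the whole sequence costs as much as one stage, up to a subpolynomial factor. The same method handles convex stochastic optimization and gradient descent, with no dependence on the number of parameters.

\emph{Related Literature:}
Adaptively chosen learning problems were studied in \cite{bassily,cummings}. The compression-based bounds of \cite{cummings} cover VC classes and grow linearly in $k$. A VC class on $d$-bit examples can have $2^{\Theta(vd)}$ members. The differential privacy methods of \cite{bassily} therefore need $\tilde{\mathcal{O}}(\sqrt{k}\,vd/\alpha^2)$ examples, or $\tilde{\mathcal{O}}(\sqrt{d}(vd+\log k)/\alpha^3)$ with private multiplicative weights \cite{hardtrothblum}. These methods also protect against an analyst who knows the population, which ours does not. See \cite{lyu,gribelyuk} for recent work in that model.

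The common-prior model is due to Elder. He showed that a family of rules based on the posterior mean fails after polynomially many queries \cite{elder1}, and that the posterior mean attains the non-adaptive rate under Dirichlet priors \cite{elder2}. Nissim, Stemmer and Tsfadia \cite{nissim} proved a cryptographic lower bound for efficient learners and raised the possibility that inefficient ones do much better. The minimax correspondence between our two cases is noted in \cite{feldman}. A bound for means does not directly give one for learning problems: even at the non-adaptive rate, a union bound over one mean per hypothesis costs order $vd/\alpha^2$ examples. We know of no earlier bound for VC classes, in either case, that is subpolynomial in both $k$ and $d$.

Our proofs use several existing tools. That a posterior sample and the truth have the same joint law with the data is the basic identity of Thompson sampling \cite{russo,osband}. It is applied against an arbitrary opponent who acts on a shared history in \cite{jafarnia,yueh}, and we need the same conditional independence for the analyst. Our potential is a form of the information bottleneck objective \cite{tishby}. Stopping after a random number of conditioning steps is standard in correlation rounding \cite{raghavendra}. We have not found Lemma~\ref{lem:common} in the literature. Its proof uses the copy construction of Zhang and Yeung \cite{zhang}, and its halving step resembles Karger's analysis of matroid sampling \cite{karger}.

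\emph{Notation:} We write $[k]=\{1,\ldots,k\}$ and $B^m=(B_1,\ldots,B_m)$. The distributions on a finite set $\X$ form the simplex $\Delta_{\X}$. Entropy, mutual information and relative entropy are $H$, $I$ and $\KL$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

\section{System Model}
Examples belong to a set $\X$ with $|\X|\le 2^d$, where $d\ge1$. The population $P$ is an unknown member of a known Borel set $\Pc\subseteq\Delta_{\X}$, which may be the whole simplex. A \emph{block of size $b$} consists of $b$ independent examples from $P$. Its entropy is at most $bd$, also when $P$ is random.

A \emph{stage} is a family $F=(F_h)_{h\in\Hc}$ of Borel functions $F_h:\Pc\to[0,1]$. The task is to find a hypothesis $h$ that nearly minimizes $F_h(P)$. The main example is the risk $F_h(P)=\E_{x\sim P}[\ell(h,x)]$ of a loss $\ell$. We take $\Hc$ to be finite. None of our bounds involves $|\Hc|$, so an infinite loss class can be replaced by an arbitrarily fine net in $[0,1]^{\X}$.

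The number of stages is $k$. For $u\in(0,1]$, a stage is \emph{$(b,u)$-estimable} if there are functions $\hat F_h:\X^b\to[0,1]$ such that, for every $P\in\Pc$ and a block $Y$ of size $b$,
\begin{equation}\label{eq:estimable}
\Pr\Big(\max_{h\in\Hc}|\hat F_h(Y)-F_h(P)|>u\Big)\le \frac uk .
\end{equation}
A stage has \emph{complexity $v\ge1$} if for every $b$ there are such functions whose maximal error exceeds
\begin{equation}\label{eq:complexity}
\sqrt{v/b}+\sqrt{\log(1/\delta)/(2b)}
\end{equation}
with probability at most $\delta$, for all $\delta\in(0,1]$ and $P\in\Pc$. Both definitions concern one fixed stage and independent data.

\subsection{Learning algorithms and error definition}
The learner receives one sample of $n$ examples. For $t=1,\ldots,k$, an analyst presents a stage $F^t$ with hypothesis set $\Hc_t$, and the learner replies with $h_t\in\Hc_t$. The stage $F^t$ may depend in any way on $h_1,\ldots,h_{t-1}$ and on a random seed $U$. The seed is independent of $P$, the sample and the learner's randomness. We measure the largest excess risk,
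\begin{equation}
\Err=\max_{t\in[k]}\Big(F^t_{h_t}(P)-\min_{h\in\Hc_t}F^t_h(P)\Big).
\end{equation}
A \emph{pipeline} is a deterministic analyst whose rule is known to the learner. A randomized program run by the learner becomes a pipeline once its seed is drawn.

\subsection{Bayesian framework}
Let $P$ have prior $\mu$ on $\Pc$. A \emph{message} is a random variable $Z$ with finitely many values, generated from $P$ by a Borel kernel. We write $\mu_z$ for the posterior of $P$ given $Z=z$. A block is \emph{fresh} if, given $P$, it is independent of the other variables under discussion. For a fresh block $Y$ of size $b$ and a number $C\ge1$, define
\begin{align}
J^\mu_{b,C}(Z)&=I(Z;P)-C\,I(Z;P|Y)\label{eq:J1}\\
&=I(Z;Y)-(C-1)I(Z;P|Y),\label{eq:J2}\\
V_{b,C}(\mu)&=\sup_Z J^\mu_{b,C}(Z).\label{eq:V}
\end{align}
The two forms agree because $I(Z;P)=I(Z;Y)+I(Z;P|Y)$. A message has high value if it is informative about $P$ and a block supplies nearly all of that information. Constant messages and \eqref{eq:J2} show that
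\begin{equation}\label{eq:range}
0\le V_{b,C}(\mu)\le bd .
\end{equation}

\begin{lemma}[Dynamic programming inequality]\label{lem:dp}
For every message $W$,
\[
V_{b,C}(\mu)\ge J^\mu_{b,C}(W)+\E[V_{b,C}(\mu_W)].
\]
\end{lemma}
\begin{proof}
Choose a message $Z_w$ for each value $w$, and generate $Z$ from $P$ by the kernel of $Z_w$ when $W=w$. Given $W=w$, the population has law $\mu_w$ and $Y$ is still fresh. The chain rule, applied to both terms of \eqref{eq:J1}, gives
\[
J^\mu_{b,C}(W,Z)=J^\mu_{b,C}(W)+\sum_w\Pr(W=w)J^{\mu_w}_{b,C}(Z_w).
\]
The left side is at most $V_{b,C}(\mu)$. Take the supremum over each $Z_w$.
\end{proof}

\section{Posterior Sampling Algorithm}
The learner uses its sample before the first stage arrives. It builds a public record of messages and maintains the posterior $\nu$ of $P$ given that record. In each step it selects a message $Z$ of nearly maximal value. It cannot evaluate $Z$, which depends on $P$. So it draws $\hat P$ from the posterior given some unused blocks, generates the message from $\hat P$, and records the outcome $W$. Then it discards the blocks.

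If the step uses $r$ examples, the likelihood of the outcome is
\[
\Lambda(w|P)=\sum_{x\in\X^r}P^{\otimes r}(x)\,{\Pr}_\nu(Z=w\,|\,x).
\]
Here ${\Pr}_\nu(\cdot\,|\,x)$ conditions on a fresh block being equal to $x$, and is arbitrary when $x$ has probability zero. The posterior is updated by
\begin{equation}\label{eq:update}
\nu_{W}(dP)\propto\Lambda(W|P)\,\nu(dP).
\end{equation}

Given $b$ and $u$, put $N=16bd/u^2$ and
\begin{gather}
L=\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil,\qquad m=\lceil10\log N\rceil,\notag\\
R=\lceil mN^{1/L}\rceil .\label{eq:params}
\end{gather}
Level $j\in\{0,\ldots,L\}$ has block size $b_j=m^jb$ and coefficient $C_j=m^{L-j}$. We abbreviate $J^\nu_j=J^\nu_{b_j,C_j}$ and $V_j=V_{b_j,C_j}$. Selections of messages and minimizers below are made by a fixed deterministic rule.

\begin{algorithm}[H]
\caption{Multilevel Posterior Sampling}\label{alg:main}
\begin{algorithmic}[1]
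\State Set $\nu\gets\mu$.
\For{$j=L-1,\ldots,0$}
\State Draw $T_j$ uniformly from $\{0,\ldots,R-1\}$; record it.
\For{$i=1,\ldots,T_j$}
\State Select $Z$ with $J^\nu_j(Z)\ge V_j(\nu)-u^2$.
\State Take $m$ unused blocks of size $b_j$.
\State Draw $\hat P$ from $\nu$ conditioned on these blocks.
\State Draw $W$ from the kernel of $Z$ at $\hat P$; record it.
\State Set $\nu\gets\nu_W$ using \eqref{eq:update}.
\EndFor
\EndFor
\For{$t=1,\ldots,k$}
\State Receive $F^t$ and let $\bar F^t_h=\int F^t_h\,d\nu$.
\State Reply with $h_t\in\arg\min_h\bar F^t_h$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our guarantees are expressed through the function
\[
\kappa(N)=\exp\big(12\sqrt{\log N\,\log\log N}\big),\qquad N\ge16,
\]
which is increasing and equals $N^{o(1)}$.

\begin{theorem}\label{thm:bayes}
Let $P$ be drawn from any prior $\mu$ on $\Pc$. Algorithm~\ref{alg:main} uses at most $\kappa(N)b$ examples. Against every analyst whose stages are $(b,u)$-estimable,
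\[
\E[\Err]\le2\,\E\Big[\max_{t,h}|F^t_h(P)-\bar F^t_h|\Big]\le\kappa(N)u .
\]
This remains true if the analyst is shown the entire record.
\end{theorem}

\begin{theorem}\label{thm:freq}
For every pipeline whose stages are $(b,u)$-estimable, there is a learner that uses at most $\kappa(N)b$ examples and has $\E[\Err]\le\kappa(N)u$ for every $P\in\Pc$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose every stage has complexity $v$. Let $\alpha\in(0,1]$ and $n_0=(v+\log k)/\alpha^2$. In the setting of either theorem, $\E[\Err]\le\alpha$ is achieved with
\[
n=n_0\exp\Big(\mathcal{O}\big(\sqrt{\log M\,\log\log M}\big)\Big)
\]
examples, where $M=\max\{M_0,dn_0\}$ and $M_0$ is an absolute constant.
\end{corollary}

It is not enough to assume that each stage can be solved from a few new examples.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there are a domain with $d=\mathcal{O}(k\log k)$, a set $\Pc$ with a prior, and a pipeline of $k$ stages with $\{0,1\}$-valued losses such that:
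\begin{enumerate}
\item For every $P\in\Pc$ and all earlier replies, one fresh example yields a hypothesis of zero risk for the current stage with probability at least $1-1/(100k)$.
\item Every learner with fewer than $k$ examples has $\E[\Err]\ge0.9$, even if it knows the prior and the pipeline.
\end{enumerate}
\end{theorem}

\begin{remark}
For stages given by losses, $\bar F^t_h$ is the risk of $h$ under the single distribution $Q=\int P\,\nu(dP)$. Theorem~\ref{thm:bayes} therefore gives uniform convergence of $Q$ to $P$ over VC classes chosen \emph{after} $Q$ is published. The empirical distribution does not have this property, since the analyst can choose the indicator of the sample. Neither does the posterior mean given the whole sample \cite{elder1}, which is why the algorithm discards its blocks.
\end{remark}

\section{Analysis}
The recorded outcome $W$ need not resemble the message that the true population would have produced. We show that it nevertheless has nearly the same value at the next level. The main step compares the blocks that produced $W$ with fresh ones.

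\begin{lemma}[Common information]\label{lem:common}
Let $m,b\ge1$ be arbitrary integers and let $P$ have any prior. Let $B_1,\ldots,B_m$ be blocks of size $b$ that are independent given $P$. Let $W$ be a finite-valued variable generated from $(P,B^m)$ by any kernel, and put $\sigma=H(W|P,B^m)$. For fresh blocks $Y_1,\ldots,Y_{m-1}$ of size $b$,
\begin{align}
H(W|Y^{m-1})-\sigma\le{}&\sum_{i=1}^m\big(H(W|B_i)-\sigma\big)\notag\\
&+2^{1-m}bd .\label{eq:common}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:common}.
\end{proof}

\begin{lemma}[Value of a posterior sample]\label{lem:ps}
Let $Z$ be a message under a prior $\nu$, and let $B_1,\ldots,B_m$ be fresh blocks of size $b$. Draw $W$ from the conditional law of $Z$ given $B^m$, using independent randomness. For every $C\ge1$,
\[
J^\nu_{mb,C}(W)\ge J^\nu_{b,mC}(Z)-C\,2^{1-m}bd .
\]
\end{lemma}
\begin{proof}
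The pairs $(W,B^m)$ and $(Z,B^m)$ have the same law, and $W$ is independent of $P$ given $B^m$. Hence
\[
\sigma:=H(W|P,B^m)=H(Z|B^m)\ge H(Z|P).
\]
The number $g=H(W|B_i)-\sigma=H(Z|B_i)-\sigma$ is the same for all $i$, and
\begin{equation}\label{eq:g}
g\le H(Z|B_1)-H(Z|P)=I(Z;P|B_1).
\end{equation}
Let $Y$ be a fresh block of size $mb$ and let $\eta=2^{1-m}bd$. Lemma~\ref{lem:common} gives $H(W|Y)\le\sigma+mg+\eta$. Since $H(W|P,Y)=H(W|P)\ge\sigma$,
\[
I(W;P|Y)\le mg+\eta .
\]
Also $H(W)=H(Z)=I(Z;B_1)+g+\sigma$, so
\[
I(W;Y)\ge I(Z;B_1)-(m-1)g-\eta .
\]
Substituting both bounds into \eqref{eq:J2} yields
\[
J^\nu_{mb,C}(W)\ge I(Z;B_1)-(mC-1)g-C\eta .
\]
The claim now follows from \eqref{eq:g} and \eqref{eq:J2}.
\end{proof}

Thus a step at level $j$ lowers $V_{j+1}$, on average, by nearly the current value of $V_j$. Since $V_{j+1}$ is nonnegative, $V_j$ must be much smaller than $V_{j+1}$ at a typical step.

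\begin{lemma}\label{lem:descent}
The final posterior $\nu$ of Algorithm~\ref{alg:main} is the conditional law of $P$ given the record, and $\E[V_0(\nu)]\le5u^2$.
\end{lemma}
\begin{proof}
Each block is used once, and the kernel of each step is determined by the earlier record. By induction, given the record so far, $P$ has law $\nu$ and the unused blocks are fresh. There are finitely many possible records, so expectations over $\nu$ are finite sums.

Write $\rho=\log N$. We have $9\rho\le m-1$, $m\le11\rho$ and $L-1\le\sqrt\rho$. Using $\log m\le\sqrt m$, we get $m^{L-1}\le e^{3.4\rho}$, while $2^{1-m}\le e^{-6.2\rho}$. Therefore, for every $j<L$,
\begin{equation}\label{eq:small}
C_{j+1}2^{1-m}b_jd=m^{L-1}2^{1-m}bd\le u^2 .
\end{equation}

Fix $j$. Let $\nu_0,\ldots,\nu_R$ be the posteriors that would arise if level $j$ ran for $R$ steps. The level actually ends at $\nu_{T_j}$, with $T_j$ independent of this sequence. We have $b_{j+1}=mb_j$ and $C_j=mC_{j+1}$. By Lemma~\ref{lem:ps} and \eqref{eq:small}, the outcome $W$ drawn under $\nu_i$ satisfies
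\[
J^{\nu_i}_{j+1}(W)\ge V_j(\nu_i)-2u^2 .
\]
Lemma~\ref{lem:dp} then gives
\[
\E[V_j(\nu_i)]\le\E[V_{j+1}(\nu_i)-V_{j+1}(\nu_{i+1})]+2u^2 .
\]
Averaging over $i=0,\ldots,R-1$ and using $V_{j+1}\ge0$,
\begin{equation}\label{eq:level}
\E[V_j(\nu_{T_j})]\le\frac{\E[V_{j+1}(\nu_0)]}{R}+2u^2 .
\end{equation}
Apply \eqref{eq:level} for $j=L-1,\ldots,0$. Since $V_L(\mu)\le m^Lbd$ by \eqref{eq:range}, $R\ge2$ and $R^L\ge m^LN$,
\[
\E[V_0(\nu)]\le\frac{m^Lbd}{R^L}+4u^2\le5u^2 .\qedhere
\]
\end{proof}

The last lemma turns a small potential into a bound that holds for all hypotheses at once.

\begin{lemma}[Uniform concentration]\label{lem:uniform}
Let $P\sim\nu$, let $Y$ be a block of size $b$, and let $(F_h)_{h\in\Hc}$ be a stage with estimators satisfying
\begin{equation}\label{eq:meanerror}
\E\Big[\max_h|\hat F_h(Y)-F_h(P)|\Big]\le2u .
\end{equation}
Put $\bar F_h=\int F_h\,d\nu$ and $s=\lceil\log_2(bd/u^2)\rceil$. For every $C\ge1$,
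\[
\E\Big[\max_h|F_h(P)-\bar F_h|\Big]\le(6+4sC)u+\frac{V_{b,C}(\nu)}{u}.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:uniform}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}
The first inequality holds because $h_t$ minimizes $\bar F^t_h$. For the second, condition on the record and on the seed $U$. Together they determine all $k$ stages and replies. The seed is independent of $P$ and the record, so the conditional law of $P$ is $\nu$.

Combine the stages into one family indexed by the pairs $(t,h)$. On a fresh block, \eqref{eq:estimable} and a union bound show that the largest estimation error in this family exceeds $u$ with probability at most $u$. It never exceeds $1$, so \eqref{eq:meanerror} holds. Apply Lemma~\ref{lem:uniform} with $C=C_0=m^L$, take expectations, and use Lemma~\ref{lem:descent}:
\[
\E\Big[\max_{t,h}|F^t_h(P)-\bar F^t_h|\Big]\le(11+4sm^L)u .
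\]
The number of examples is at most $\sum_{j<L}Rmb_j\le2Rm^Lb$.

It remains to bound the two factors. Let $\rho=\log N$ and $\xi=\sqrt{\rho\log\rho}$. Since $N\ge16$, we have $\log\rho\ge1$, $\xi\ge1.6$ and $\rho\le e^\xi$. From $L\le2\sqrt{\rho/\log\rho}$ and $\log m\le3.4\log\rho$ we get $m^L\le e^{7\xi}$. Moreover $N^{1/L}\le e^\xi$, so $R\le22e^{2\xi}$, and $s\le2\rho\le2e^\xi$. Hence
\[
2Rm^L\le44e^{9\xi},\qquad 2(11+4sm^L)\le38e^{8\xi}.
\]
Both are at most $e^{12\xi}=\kappa(N)$.\hfill$\square$

\subsection{Arbitrary Population/Proof of Theorem~\ref{thm:freq}}
A pipeline has finitely many possible reply sequences. With $n=\lfloor\kappa(N)b\rfloor$, a deterministic learner is a map from $\X^n$ to these sequences. The randomized learners thus form a finite-dimensional simplex, on which $\E[\Err]$ is linear for each $P$. Let $S_P$ be the closed set of learners with $\E[\Err]\le\kappa(N)u$ at $P$.

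Fix a finite set $\Pc_0\subseteq\Pc$. By Theorem~\ref{thm:bayes}, every prior on $\Pc_0$ admits a learner with Bayes error at most $\kappa(N)u$. Von Neumann's minimax theorem then gives a learner in $\bigcap_{P\in\Pc_0}S_P$. By compactness, $\bigcap_{P\in\Pc}S_P$ is nonempty.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
Choose $M_0\ge16$ so that $\kappa(M^{10})\le M$ for all $M\ge M_0$. Set
\[
\Gamma=\kappa(M^{10}),\quad u=\frac{\alpha}{\Gamma},\quad
b=\Big\lceil\frac{4(v+\log(k/u))}{u^2}\Big\rceil .
\]
With $\delta=u/k$, each term of \eqref{eq:complexity} is at most $u/2$, so every stage is $(b,u)$-estimable. Since $\Gamma\le M$ and $\alpha^{-2}\le M$, we have $\log(1/u)\le2\log M$ and $b\le15\Gamma^2n_0\log M$. It follows that $N\le240M^7\le M^{10}$, and so $\kappa(N)\le\Gamma$. The theorems give error at most $\Gamma u=\alpha$ with at most $15\Gamma^3n_0\log M$ examples.\hfill$\square$

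\subsection{Proof of Theorem~\ref{thm:lower}}
The examples are the keys of Blom's key distribution scheme \cite{blom}. Take a prime $q\in[100k^2,200k^2]$, let $\X=\mathbb{F}_q\times\mathbb{F}_q^k$, and write $\phi(a)=(1,a,\ldots,a^{k-1})^\top$. For a symmetric matrix $A\in\mathbb{F}_q^{k\times k}$, let $P_A$ be the law of $(a,A\phi(a))$ with $a$ uniform in $\mathbb{F}_q$. The set $\Pc$ consists of these laws, and the prior makes $A$ uniform.

The hypotheses of a stage are the pairs $(a',y')\in\X$ whose first coordinate appears in no earlier reply. The loss on an example $(a,y)$ is $0$ if $\phi(a)^\top y'=\phi(a')^\top y$, and $1$ otherwise. Since $A$ is symmetric, the risk under $P_A$ is
\[
{\Pr}_a\big(\phi(a)^\top(y'-A\phi(a'))\ne0\big).
\]
It is $0$ if $y'=A\phi(a')$. Otherwise it is at least $1-k/q$, because a nonzero polynomial of degree less than $k$ has fewer than $k$ roots. A fresh example is itself a hypothesis of zero risk unless its first coordinate has been used. That has probability at most $k/q$, which proves the first part.

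For the second part, condition on the learner's randomness and its examples $(a_i,y_i)$, $i\le n<k$. This fixes the $k$ replies, whose first coordinates are distinct. Some reply $(a',y')$ therefore has $a'\notin\{a_1,\ldots,a_n\}$. The vectors $\phi(a)$ at any $k$ distinct points are linearly independent, so there is $z$ with $z^\top\phi(a')=1$ and $z^\top\phi(a_i)=0$ for all $i$. For each $c\in\mathbb{F}_q$, the map $A\mapsto A+czz^\top$ preserves the posterior of $A$ and shifts $A\phi(a')$ by $cz$. Thus $y'=A\phi(a')$ has conditional probability at most $1/q$, and
\[
\E[\Err]\ge(1-1/q)(1-k/q)\ge0.9 .\tag*{$\square$}
\]

\section{Applications}
In each application we bound the estimation error by a quantity that has mean at most $\sqrt{v/b}$ and changes by at most $1/b$ when one example is replaced. The bounded differences inequality \cite{boucheron} then gives \eqref{eq:complexity}.

\emph{VC and Rademacher classes:}
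For $\{0,1\}$-valued losses of VC dimension $v$, the expected uniform deviation of the empirical risk is $\mathcal{O}(\sqrt{v/b})$ \cite[Ch.~13]{boucheron}. Such a stage has complexity $\mathcal{O}(v)$, and Corollary~\ref{cor:rate} gives the bound stated in the introduction. By symmetrization, the same holds for $[0,1]$-valued losses with Rademacher complexity at most $\sqrt{v/b}$.

\emph{Convex stochastic optimization:}
Suppose each stage has a convex, $1$-Lipschitz loss $f(\cdot,x)$ on the unit ball of $\mathbb{R}^p$, with risk $f_P$. The empirical risk need not converge uniformly at a rate independent of $p$ \cite{shalev}, so we use a surrogate. Let $\theta_P$ minimize $G_P(\theta)=f_P(\theta)+\alpha\|\theta\|^2$ on the ball, and let $\hat\theta$ minimize its empirical version. For $h$ in a finite $\alpha$-net of the ball, put
\[
F_h(P)=\tfrac\alpha2\|h-\theta_P\|,\qquad\hat F_h=\tfrac\alpha2\|h-\hat\theta\| .
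\]
The estimation error is at most $\frac\alpha2\|\hat\theta-\theta_P\|$. By strong convexity, replacing one example moves $\hat\theta$ by at most $1/(\alpha b)$. The usual stability argument \cite{shalev} then gives
\[
\alpha\,\E\|\hat\theta-\theta_P\|^2\le\E[G_P(\hat\theta)-G_P(\theta_P)]\le\frac1{\alpha b}.
\]
So the surrogate has complexity $1$. The excess risk of a reply $h_t$ under the original loss is at most $\alpha+\|h_t-\theta_P\|\le2\alpha+2\Err/\alpha$. Apply Corollary~\ref{cor:rate} with accuracy $\alpha^2$. The largest excess risk over the $k$ stages then has mean at most $4\alpha$, using $n_0(dn_0)^{o(1)}$ examples with $n_0=(1+\log k)/\alpha^4$. This holds for every $p$.

\emph{Stationary points:}
Let $f(\cdot,x)$ be a known differentiable loss on $\mathbb{R}^p$, possibly nonconvex, with $\|\nabla f(\theta,x)\|\le1$. Let $\Pc$ contain the populations for which $\nabla f_P$ is $1$-Lipschitz and $f_P(0)-\inf f_P\le1$. Gradient descent is a pipeline. Start at $\theta_1=0$, let $h$ range over a finite $\alpha$-net of the unit ball, and set
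\[
F^t_h(P)=\tfrac12\|h-\nabla f_P(\theta_t)\|,\qquad\theta_{t+1}=\theta_t-h_t .
\]
The empirical gradient has mean error at most $1/\sqrt b$, so each stage has complexity $1$. Let $e_t=\|h_t-\nabla f_P(\theta_t)\|$, which is at most $\alpha+2\Err$. Smoothness gives
\[
f_P(\theta_{t+1})\le f_P(\theta_t)-\tfrac12\|\nabla f_P(\theta_t)\|^2+\tfrac12e_t^2 .
\]
Summing over $k=\lceil\alpha^{-2}\rceil$ steps,
\[
\frac1k\sum_{t=1}^k\|\nabla f_P(\theta_t)\|\le\sqrt{2/k}+\max_te_t .
\]
By Corollary~\ref{cor:rate}, a uniformly chosen iterate has expected gradient norm at most $5\alpha$ with $\alpha^{-2}(d/\alpha)^{o(1)}$ examples, for every $p$ and every $P\in\Pc$. For comparison, the optimal dimension-free rates with a stochastic gradient oracle are $\alpha^{-4}$, or $\alpha^{-3}$ under mean-squared smoothness \cite{arjevani}. Our learner sees whole examples, so those lower bounds do not apply to it.

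\section{Conclusions}
We showed that adaptively chosen learning problems can share one sample whose size exceeds the non-adaptive rate by a subpolynomial factor. This requires a common prior or a known pipeline, together with objectives that can be estimated uniformly. The results are asymptotic, and we do not claim that the factor $\kappa$ is optimal. The algorithm optimizes over all messages, and under public-key assumptions the lower bound of \cite{nissim} rules out an efficient implementation for all priors. The stages in Theorem~\ref{thm:lower} are learnable only on a restricted set of populations. Whether distribution-free learnability of each stage can replace uniform estimability remains open.

\appendices

\section{Proof of Lemma~\ref{lem:common}}\label{app:common}
We use induction on $m$, proving the statement for all kernels at once. For $m=1$ it reads $I(W;B_1)\le bd$, which holds because $H(B_1)\le bd$.

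Assume the statement for $m$. Let $W$ be generated from $(P,B^{m+1})$, and put
\[
\sigma=H(W|P,B^{m+1}),\qquad\sigma'=H(W|P,B^m)\ge\sigma .
\]
Draw one more fresh block $B'$. Generate $W'$ from $(P,B^m,B')$ with the same kernel and independent randomness. Given $(P,B^m)$, the variables $W$ and $W'$ are independent and identically distributed. The pair $(W,W')$ is therefore generated from $(P,B^m)$ by a kernel, and $H(W,W'|P,B^m)=2\sigma'$. Let $Y_1,\ldots,Y_m$ be fresh for all these variables, and write $\mathbf{Y}=Y^{m-1}$.

We bound $H(W,W'|\mathbf{Y})$ from both sides. For $i\le m$, the pairs $(W,B_i)$ and $(W',B_i)$ have the same law, so $H(W,W'|B_i)\le2H(W|B_i)$. The induction hypothesis for $(W,W')$, together with $\sigma'\ge\sigma$, gives
\begin{align}
H(W,W'|\mathbf{Y})\le{}&2\sum_{i=1}^mH(W|B_i)\notag\\
&-2(m-1)\sigma+2^{1-m}bd .\label{eq:upper}
\end{align}

For the lower bound, the chain rule and further conditioning give
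\begin{align}
H(W,W'|\mathbf{Y})\ge{}&H(W|Y^m)+H(W'|W,B_{m+1},\mathbf{Y})\notag\\
={}&H(W|Y^m)+H(W'|B_{m+1},\mathbf{Y})\notag\\
&-I(W;W'|B_{m+1},\mathbf{Y}).\label{eq:lower}
\end{align}
The block $B_{m+1}$ was used for $W$ but is fresh for $W'$. Hence
\begin{equation}\label{eq:fresh}
H(W'|B_{m+1},\mathbf{Y})=H(W|Y^m).
\end{equation}
Also, $W$ is independent of $(W',\mathbf{Y})$ given $(P,B^{m+1})$. So $H(W|W',B_{m+1},\mathbf{Y})\ge\sigma$, and
\begin{equation}\label{eq:overlap}
I(W;W'|B_{m+1},\mathbf{Y})\le H(W|B_{m+1})-\sigma .
\end{equation}
Combine \eqref{eq:upper}--\eqref{eq:overlap} and divide by two:
\begin{align*}
H(W|Y^m)-\sigma\le{}&\sum_{i=1}^m\big(H(W|B_i)-\sigma\big)\\
&+\tfrac12\big(H(W|B_{m+1})-\sigma\big)+2^{-m}bd .
\end{align*}
Since $H(W|B_{m+1})\ge\sigma$, this implies \eqref{eq:common} for $m+1$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
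Let $\mathcal{A}=\Hc\times\{+,-\}$. For $a=(h,\pm)$, define
\[
D_a(P)=\pm(F_h(P)-\bar F_h),\quad\hat D_a(Y)=\pm(\hat F_h(Y)-\bar F_h).
\]
Put $\varepsilon=\max_a|D_a(P)-\hat D_a(Y)|$, so that $\E[\varepsilon]\le2u$. We must bound $D^*=\E[\max_aD_a(P)]$. For $\lambda>0$, let
\begin{equation}\label{eq:gamma}
\gamma(\lambda)=\sup_Z\Big\{\E[D_Z(P)]-\frac{I(Z;P)}{\lambda}\Big\},
\end{equation}
where $Z$ ranges over messages with values in $\mathcal{A}$. We bound $\gamma$ at a small and at a large value of $\lambda$, and then show that it grows slowly in between.

\emph{Small $\lambda$:} Each $D_a$ has mean zero under $\nu$ and takes values in an interval of length one. Pinsker's inequality gives $\E[D_a(P)|Z=a]\le\sqrt{\KL(\nu_a\|\nu)/2}$. By Jensen's inequality, $\E[D_Z(P)]\le\sqrt{I(Z;P)/2}$. Since $\sqrt{x/2}-x/\lambda\le\lambda/8$ for all $x\ge0$,
\begin{equation}\label{eq:low}
\gamma(u)\le u/8 .
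\end{equation}

\emph{Large $\lambda$:} Consider the message that draws a block $Y'$ of size $b$ from $P$ and returns a maximizer of $\hat D_a(Y')$. It has $\E[D_Z(P)]\ge D^*-2\E[\varepsilon]$ and $I(Z;P)\le bd$. Since $2^su\ge bd/u$,
\begin{equation}\label{eq:high}
\gamma(2^su)\ge D^*-5u .
\end{equation}

\emph{Doubling $\lambda$:} For a message with kernel $p$,
\[
I(Z;P)=\min_{\pi\in\Delta_{\mathcal{A}}}\E\big[\KL(p(\cdot|P)\|\pi)\big].
\]
Substitute this into \eqref{eq:gamma} and maximize first over $p$. The Gibbs variational formula gives
\[
\gamma(\lambda)=\max_{\pi\in\Delta_{\mathcal{A}}}\frac1\lambda\,\E\Big[\log\sum_a\pi_ae^{\lambda D_a(P)}\Big],
\]
and the maximum exists by continuity. For a maximizer $\pi$, the message $Z_\lambda$ with kernel $p(a|P)\propto\pi_ae^{\lambda D_a(P)}$ attains \eqref{eq:gamma}.

Define $\hat p(a|Y)\propto\pi_ae^{\lambda\hat D_a(Y)}$, with $Y$ fresh for $Z_\lambda$. The exponents in $p$ and $\hat p$ differ by at most $\lambda\varepsilon$, and so do the logarithms of their normalizing constants. Thus $\log(p/\hat p)\le2\lambda\varepsilon$ on the support of $\pi$. Among all kernels from $Y$, the conditional law of $Z_\lambda$ given $Y$ minimizes the expected relative entropy from $p(\cdot|P)$. Therefore
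\[
I(Z_\lambda;P|Y)\le\E\big[\KL(p(\cdot|P)\|\hat p(\cdot|Y))\big]\le4\lambda u .
\]
Write $V=V_{b,C}(\nu)$. By \eqref{eq:J1} and \eqref{eq:V}, $I(Z_\lambda;P)\le V+4C\lambda u$. Using $Z_\lambda$ as a candidate in $\gamma(\lambda/2)$, we obtain
\begin{equation}\label{eq:double}
\gamma(\lambda)-\gamma(\lambda/2)\le\frac{I(Z_\lambda;P)}{\lambda}\le\frac V\lambda+4Cu .
\end{equation}
Summing \eqref{eq:double} over $\lambda=2u,4u,\ldots,2^su$ gives
\[
\gamma(2^su)-\gamma(u)\le V/u+4sCu .
\]
With \eqref{eq:low} and \eqref{eq:high}, this yields $D^*\le(6+4sC)u+V/u$.\hfill$\square$

\end{document}
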